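# On the Maximum Number of Complete Models of Attacking Dialectical Frameworks and Logic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alcântara, Sá and Acosta-Guadarrama showed that the partial stable models of a Normal Logic Program (NLP) are the complete models of an Attacking Dialectical Framework (ADF⁺) on the same atoms. We determine how many such models $n$ atoms can carry. For stable models the known answer is the Sperner number $\binom{n}{\lfloor n/2\rfloor}$. Partial stable models need not form an antichain, yet their maximum number is exactly $\binom{n}{\lfloor n/2\rfloor}+1$ for every $n\ge2$ except $n=4,5,6,8$, where it is $9,12,27,81$. For $n\ge 9$ the maximum is attained only when the models are a full middle layer of stable models together with the model in which everything is unknown. The same maxima hold for frameworks with sets of attacking arguments (SETAFs).

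## 1 Introduction

Logic Programming and Formal Argumentation both use a third truth value to leave questions open. In an NLP this gives the partial stable models (Przymusinski 1990), and in an Abstract Dialectical Framework (ADF) it gives the complete models (Brewka et al. 2013). Alcântara et al. (2019) matched the two notions by translating each program into an ADF⁺, that is, an ADF whose links are all attacking. They closed by suggesting that attacks alone may be as general as arbitrary acceptance conditions.

Their translation uses exactly one statement per atom, so the two formalisms have the same capacity on a given vocabulary. This invites a question: *how many more models does the third truth value allow on $n$ atoms when every link is an attack?*

In the neighbouring formalisms the gain is exponential. An unrestricted ADF can have $2^n$ two-valued models and $3^n$ complete models. In Dung's Abstract Argumentation Frameworks (AAFs), the maxima are of order $3^{n/3}$ for stable extensions (Baumann and Strass 2014) and $3^{n/2}$ for complete extensions (Ulbricht 2021).

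For NLPs and ADF⁺s, the maximum number of stable models is
$$B_n=\binom{n}{\lfloor n/2\rfloor},$$
because stable models form an antichain. That argument does not apply to complete models, which can form chains of linear length. We prove that, from nine atoms on, the third truth value nevertheless raises the maximum by exactly one. We also identify the extremal sets of models in that range and find the maximum for every smaller $n$.

Section 2 recalls the two formalisms. Section 3 describes how the complete models of an ADF⁺ constrain one another, and Section 4 gives the main results. Section 5 compares them with earlier work, and Section 6 concludes. The proofs, none of which needs a computer, are in Appendix A.

## 2 Background

### 2.1 Abstract Dialectical Frameworks

**Definition 1** (Brewka and Woltran 2010; Alcântara et al. 2019). An *ADF* is a triple $D=(S,L,C)$ consisting of a finite set $S$ of statements, links $L\subseteq S\times S$, and an acceptance condition $C_s:2^{par(s)}\to\{\mathbf t,\mathbf f\}$ for each $s\in S$, where $par(s)=\{x\mid(x,s)\in L\}$. It is an *ADF⁺* if $C_s(X)=\mathbf t$ implies $C_s(Y)=\mathbf t$ for all $Y\subseteq X$.

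We write $s[\varphi]$ when $C_s$ is given by the formula $\varphi$. An *interpretation* is a pair $v=(T_v\mid F_v)$ of disjoint subsets of $S$, its true and false statements. Its unknown statements form $U_v=S\setminus(T_v\cup F_v)$, and its *type* is $(|T_v|,|F_v|)$. The information order is given by $v\le w$ iff $T_v\subseteq T_w$ and $F_v\subseteq F_w$. We abbreviate $X\cup\{x\}$ and $X\setminus\{x\}$ to $X+x$ and $X-x$.

**Definition 2** (Brewka et al. 2013). The interpretation $\Gamma_D(v)$ makes $s$ true (false) iff $C_s(X\cap par(s))$ is $\mathbf t$ (is $\mathbf f$) for all $X$ with $T_v\subseteq X\subseteq S\setminus F_v$. The *complete models* of $D$ are the fixpoints of the monotone operator $\Gamma_D$. The least one is the *grounded model*.

The stable models of an ADF⁺ are its two-valued complete models (Alcântara et al. 2019).

An ADF⁺ determines an inclusion-reversing map $g(X)=\{s\mid C_s(X\cap par(s))=\mathbf t\}$ on $2^S$, and every such map arises in this way. By Definition 2, $v$ is complete iff
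$$T_v=g(S\setminus F_v)\quad\text{and}\quad S\setminus F_v=g(T_v).\tag{1}$$

### 2.2 Normal Logic Programs

An NLP $P$ is a finite set of propositional rules $a\leftarrow a_1,\dots,a_i,\mathtt{not}\ b_1,\dots,\mathtt{not}\ b_j$. An interpretation $v$ of its atoms is a *partial stable model* if it is the truth-least three-valued model of the program obtained by replacing each $\mathtt{not}\ b$ with its value in $v$ (Przymusinski 1990).

**Theorem 1** (Alcântara et al. 2019, Sections 4 and 5.2). *For every NLP $P$ there is an ADF⁺ $\Xi(P)$ on the atoms of $P$ whose complete models are the partial stable models of $P$. Each link of $\Xi(P)$ starts at an atom that occurs under $\mathtt{not}$. If no rule has a positive body atom, the acceptance condition of $a$ is the disjunction of the bodies of the rules for $a$.*

## 3 Complete Models of Attacking Frameworks

Let $N(n)$ be the maximum number of complete models of an ADF⁺ with $n$ statements. We start from three familiar properties of such models.

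**Proposition 2.** *The complete models of an ADF⁺ satisfy the following.*

- **(P1)** *$T_v\subseteq T_w$ iff $F_v\subseteq F_w$.*
- **(P2)** *$T_v\cap F_w=\emptyset$ iff $T_w\cap F_v=\emptyset$. In this case we call $v$ and $w$ compatible.*
- **(P3)** *Pairwise compatible complete models have a common upper bound that is a complete model.*

*Conversely, a set of interpretations of $n$ statements that satisfies (P1) and (P2) has at most $N(n)$ members.*

A *true set* is a set $T_v$ with $v$ complete, and *false sets* are defined likewise. By (P1), either set determines the model, and $v<w$ makes both inclusions strict.

Call a complete model *proper* if it is not the grounded model. A proper model has nonempty true and false sets, so $N(0)=N(1)=1$. A complete model that is not maximal has at least two unknown statements.

A complete model $(\{a\}\mid\{b\})$ forces $b$ to be the negation of $a$ in all complete models. This gives a recursion.

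**Corollary 3.** *An ADF⁺ with $n$ statements and a complete model of type $(1,1)$ has at most $3N(n-2)$ complete models.*

Three configurations will need particular attention.

**Definition 3.** A complete model $v=(T\mid F)$ is

- a *fork* if $U_v=\{a,b\}$ and both $(T+a\mid F+b)$ and $(T+b\mid F+a)$ are complete;
- a *trident* if $|U_v|=3$ and exactly three complete models lie strictly above it;
- a *double fork* if $U_v$ is the union of two disjoint pairs, and $(T+a\mid F+b)$ is complete whenever $\{a,b\}$ is one of these pairs.

**Proposition 4.** *Let $v=(T\mid F)$ be a complete model of an ADF⁺.*

1. *If $|U_v|\le3$ and $v$ is not a trident, at most two complete models lie strictly above $v$. If $v$ is a trident, the three models above it are stable, and either each makes one element of $U_v$ true or each makes two true.*
2. *If $|U_v|=4$ and $v$ is not a double fork, at least two of the eight assertions "$T+x$ is a true set" and "$F+x$ is a false set", for $x\in U_v$, fail.*

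**Example 1.** The framework $a[\neg b]$, $b[\neg a]$, $c[\neg d]$, $d[\neg c]$ has nine complete models: four stable models, four forks, and the grounded model, which is a double fork. The framework $x[\neg y\wedge\neg z]$, $y[\neg x\wedge\neg z]$, $z[\neg x\wedge\neg y]$ has four complete models, and its grounded model is a trident.

## 4 The Maximum Number of Complete Models

The lower bounds come from one known family.

**Example 2.** For $n\ge2$, let $D_n$ be the ADF⁺ on $n$ statements in which a statement is accepted iff fewer than $\lfloor n/2\rfloor$ of the others are. It corresponds to the program with all rules
$$a\leftarrow\mathtt{not}\ b_1,\dots,\mathtt{not}\ b_{\lceil n/2\rceil}$$
on distinct atoms, a construction used by Lonc and Truszczyński (2006). Here $g(X)=X$ whenever $|X|=\lfloor n/2\rfloor$, and $g$ exchanges $\emptyset$ and $S$. Thus $D_n$ has at least $B_n+1$ complete models.

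Numbers of complete models multiply under disjoint union. Copies of $D_2$ and $D_3$ therefore give $9,12,27,81$ complete models on $4,5,6,8$ statements.

By Corollary 3, the upper bound reduces to the following statement.

**Theorem 5.** *Let $D$ be an ADF⁺ with $n\ge2$ statements and no complete model of type $(1,1)$. Then $D$ has at most $27$ complete models if $n=6$, at most $81$ if $n=8$, and at most $B_n+1$ otherwise. If $n\ge9$ and there are $B_n+1$ of them, every proper model is stable.*

The proof distributes a total weight of $2B_n$ by means of orderings of $S$, once using true sets and once using false sets. Only forks, tridents and double forks near the middle layer can be proper and receive less than $2$. Properties (P2) and (P3) locate other orderings from which these models can recover weight without competing with one another.

Our main result follows.

**Theorem 6.** *For $n\ge2$,*
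$$N(n)=\begin{cases}9,\ 12,\ 27,\ 81&\text{if } n=4,\ 5,\ 6,\ 8\text{ respectively},\\[2pt] \binom{n}{\lfloor n/2\rfloor}+1&\text{otherwise.}\end{cases}$$
*For $n\ge9$, an ADF⁺ on an $n$-element set $S$ attains this maximum iff its complete models are $(\emptyset\mid\emptyset)$ and all $(X\mid S\setminus X)$ with $|X|=\ell$, for one fixed $\ell\in\{\lfloor n/2\rfloor,\lceil n/2\rceil\}$.*

| $n$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 |
|---|---|---|---|---|---|---|---|---|---|---|
| $B_n$ | 2 | 3 | 6 | 10 | 20 | 35 | 70 | 126 | 252 | 462 |
| $N(n)$ | 3 | 4 | 9 | 12 | 27 | 36 | 81 | 127 | 253 | 463 |

For programs, only the negated atoms need to be counted.

**Corollary 7.** *An NLP in which $n$ distinct atoms occur under default negation has at most $N(n)$ partial stable models. For every $n\ge2$, the bound is attained by a program with $n$ atoms in all.*

## 5 Related Works

### 5.1 Counting Models of Logic Programs

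Cholewiński and Truszczyński (1999) note the Sperner bound for stable models and show that every antichain can be realized. They also determine the maximum number of stable models for a given number of rules. Lonc and Truszczyński (2006) treat rules of bounded length. Both works concern two-valued semantics.

For partial stable models, Trinh et al. (2025) prove the bound $3^{|V|}$, where $V$ is any set of atoms meeting every even cycle of the dependency graph. That bound is better than ours when a small such set exists. It is $3^{n-1}$ for the program of Example 2, where Corollary 7 is exact and has order $2^n/\sqrt n$. Property (P1) gives the immediate bound $2^n$. We know of no earlier determination of the maximum in terms of $n$.

### 5.2 A Comparison with AAFs and SETAFs

The closest earlier result is due to Ulbricht (2021), who proved a conjecture of Baumann and Strass. For $n\ge2$, the maximum number of complete extensions of an AAF is $3^{n/2}$ for even $n$ and $4\cdot3^{(n-3)/2}$ for odd $n$. The disjoint unions in Example 2 are the AAFs used to attain these values.

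SETAFs (Nielsen and Parsons 2006) allow joint attacks. They correspond to the ADF⁺s with satisfiable acceptance conditions, and their complete labellings correspond to complete models (Dvořák et al. 2020).

**Proposition 8.** *For $n\ge2$, the maximum number of complete labellings of a SETAF with $n$ arguments is $N(n)$. It equals the maximum for AAFs iff $n\le8$.*

Our proof of Theorem 6 does not use Ulbricht's theorem.

### 5.3 A Comparison with General ADFs

The ADF with $s[s]$ for every statement has all $3^n$ interpretations as complete models. That general ADFs are more expressive than SETAFs is known (Linsbichler et al. 2016). Theorem 6 measures the difference in capacity on a fixed vocabulary: it is $3^n$ against $N(n)$.

### 5.4 Extremal Set Theory

Counting orderings is Lubell's (1966) method for proving Sperner's (1928) theorem. Assigning each ordering to an extreme member of a family is a standard device in problems on forbidden subposets; see Griggs et al. (2012). For $n=7$ we also use the separation argument associated with the inequality of Bollobás (1965).

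Allowing even a few inclusions can increase the Sperner bound by an amount of order $B_n/n$, as in the problem of Katona and Tarján (1983). The transfers of weight in Appendix A are what rule out such an increase here.

## 6 Conclusions and Future Works

We have determined, for every vocabulary size, the maximum number of complete models of an ADF⁺, of partial stable models of an NLP, and of complete labellings of a SETAF. Up to eight statements, Dung's frameworks already attain it. From nine on, it exceeds the maximum for stable models by one, and the grounded model is the only non-stable complete model of an extremal framework.

Two questions remain open here. One is the maximum when joint attacks have bounded size, which lies between Ulbricht's theorem and Theorem 6. The other is whether a framework with nearly $B_n$ complete models must have nearly all of them stable.

## Appendix A Proofs of Theorems

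Throughout, "model" means complete model. Exchanging the true and false sets of all models preserves (P1)–(P3) and the existence of a least model. The proofs of Proposition 4 and Theorem 5 use only these properties, and we call this symmetry *duality*.

### A.1 Proofs from Section 3

**Proof of Proposition 2.** We apply $g$ to an inclusion and use (1). From $T_v\subseteq T_w$ we get $S\setminus F_w\subseteq S\setminus F_v$, and conversely. This is (P1). From $T_v\subseteq S\setminus F_w$ we get $T_w\subseteq S\setminus F_v$, which gives (P2).

For pairwise compatible models $v_i$, the pair $z=(\bigcup T_{v_i}\mid\bigcup F_{v_i})$ is an interpretation. Monotonicity gives $\Gamma_D(z)\ge v_i$ for all $i$, so $\Gamma_D(z)\ge z$. Iterating $\Gamma_D$ reaches a model above $z$, which proves (P3).

Now let $\mathcal V$ satisfy (P1) and (P2). Define the inclusion-reversing map
$$g(X)=\bigcap_{v\in\mathcal V,\ T_v\subseteq X}(S\setminus F_v)\ \cap\bigcap_{v\in\mathcal V,\ S\setminus F_v\subseteq X}T_v,$$
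where an empty intersection is $S$. We check (1) for $w\in\mathcal V$.

For $X=S\setminus F_w$, one term is $T_w$. All terms of the first kind contain $T_w$ by (P2), and all terms of the second kind contain it by (P1).

For $X=T_w$, one term is $S\setminus F_w$, and all terms of the first kind contain it by (P1). A term of the second kind has $T_v\subseteq S\setminus F_v\subseteq T_w$, so $S\setminus F_w\subseteq S\setminus F_v\subseteq T_w\subseteq S\setminus F_w$. Then $v=w$, and this term also equals $S\setminus F_w$.

Hence every member of $\mathcal V$ is a model of the ADF⁺ defined by $g$. ∎

**Proof of Corollary 3.** Let $(\{a\}\mid\{b\})$ be a model. For every model $w$, (P1) gives $a\in T_w\Leftrightarrow b\in F_w$, and (P2) gives $a\in F_w\Leftrightarrow b\in T_w$. The models thus fall into three classes according to their values on $\{a,b\}$. Within a class, deleting $a$ and $b$ is injective and preserves (P1) and (P2). By Proposition 2, each class has at most $N(n-2)$ members. ∎

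**Proof of Proposition 4.** (1) Every model $w>v$ has $|U_w|\le1$ and is maximal. The sets $T_w\setminus T$ therefore form an antichain of nonempty proper subsets of $U_v$. If there are more than two, then $|U_v|=3$, and they are the three pairs or the three singletons. For pairs, the remaining element is false because $F_w\ne F$. For singletons, distinct maximal models are incompatible by (P3), so by (P2) each makes the other two elements false.

(2) Suppose at most one assertion fails. By duality, assume that each $T+x$ is the true set of a model $w_x$. Its false set is $F\cup G_x$ with $\emptyset\ne G_x\subseteq U_v-x$.

If $|G_x|\ge2$, then $F+y$ is a false set for some $y\in G_x$. Its model lies strictly between $v$ and $w_x$, which is impossible because their true sets differ by one element. So $G_x=\{x'\}$ for some $x'\ne x$, and (P2) gives $G_{x'}=\{x\}$. Thus $v$ is a double fork. ∎

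### A.2 Proofs from Section 4

Subsections A.2.1–A.2.3 prove Theorem 5. In them, no model has type $(1,1)$.

If $n\le4$, a proper non-maximal model would have type $(1,1)$. The true sets of the proper models therefore form an antichain, and Sperner's theorem gives the bound. From now on, $n\ge5$ and $k=\lfloor n/2\rfloor$.

#### A.2.1 Weights

Take two copies of the set of linear orderings of $S$, called the *true side* and the *false side*. Give each ordering mass $B_n/n!$, so that the total mass is $2B_n$. A *prefix* of an ordering is the set of its first $i$ elements, for some $i\geq 0$. Write $\langle X_1,\dots,X_i\rangle$ for the set of orderings that begin with the elements of $X_1$, continue with those of $X_2$, and so on. We omit braces around singletons.

On the true side, the *owner* of an ordering is the model whose true set is its longest prefix that is a true set, if there is one. On the false side we use false sets. The *weight* of a model is the total mass it owns. Put
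$$h_i=\frac{B_n}{\binom ni},\qquad c_i=\frac{h_i}{n-i},\qquad\gamma_i=i\,c_i .$$
Thus $\langle X\rangle$ has mass $h_{|X|}$.

Let $v$ be a proper model of type $(p,q)$.

- Its *core* is $\bigcup_{y\in F_v}\langle T_v,y\rangle$ on the true side and $\bigcup_{x\in T_v}\langle F_v,x\rangle$ on the false side. These have masses $qc_p$ and $pc_q$. By (P1), no true set contains $T_v$ and meets $F_v$, and dually. Hence $v$ owns its core.
- Its *territory* on one side consists of the reversals of the orderings in its core on the other side. On the true side, these are the orderings that have the prefix $S\setminus F_v$ and end that prefix with an element of $T_v$.

Owners are unique, so **territories of distinct models are disjoint**. Models will take mass only from their own territories, and so no mass is taken twice.

**Lemma A.** *If $w$ owns an ordering in the territory of $v$, then some model lies above both $v$ and $w$.*

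*Proof.* Consider the true side. A prefix longer than $S\setminus F_v$ contains $T_v$ and meets $F_v$, so it is not a true set. Hence $T_w\cap F_v=\emptyset$, and (P3) applies. ∎

Let $v$ be a proper fork of type $(p,q)$, let $m=(T_v+a\mid F_v+b)$ be either model above it, and let $a\in X\subsetneq T_m$. We call $\langle X,b,T_m\setminus X\rangle$ a *block* of $v$ on the true side, of *level* $j=|X|$. Blocks on the false side are dual. The blocks of $v$ are disjoint and lie in its territory. A true-side block has mass
$$B_n\,\frac{j!\,(p+1-j)!\,q!}{n!}.\tag{2}$$

**Lemma B.** *If $w$ owns an ordering in the block $\langle X,b,T_m\setminus X\rangle$, then $T_w\subseteq X$ and $w<m$. If $w$ is proper, the ordering is in its core iff $T_w=X$.*

*Proof.* No model above $v$ makes both $a$ and $b$ true. Lemma A therefore gives $T_w\subseteq X$, and (P1) gives $w<m$. If $T_w\ne X$, the element following $T_w$ is in $T_m$, so it is not in $F_w$. If $T_w=X$, then $T_w\not\subseteq T_v$, so $F_w\not\subseteq F_v$, and hence $b\in F_w$. ∎

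Call a proper non-maximal model *critical* if its type, up to exchanging the two entries, is

- $(k-1,k)$ or $(k-1,k-1)$, for odd $n$;
- $(k-1,k-1)$, $(k-2,k-1)$ or $(k-2,k-2)$, for even $n$.

Call the remaining proper non-maximal models *ordinary*. We will use these values:

| | $h_{k-1}$ | $c_k$ | $c_{k-1}$ | $c_{k-2}$ | $c_{k-3}$ |
|---|---|---|---|---|---|
| $n=2k$ | $\frac{k+1}{k}$ | $\frac1k$ | $\frac1k$ | $\frac{k+1}{k(k-1)}$ | $\frac{(k+1)(k+2)}{k(k-1)(k-2)}$ |
| $n=2k+1$ | $\frac{k+2}{k}$ | $\frac1{k+1}$ | $\frac1k$ | $\frac{k+2}{k(k-1)}$ | $\frac{(k+2)(k+3)}{k(k-1)(k-2)}$ |

Since $c_i=B_n/\big(n\binom{n-1}{i}\big)$, we have $c_i\ge c_k$ for all $i<n$. For $2\le i\le k-1$ we have $\gamma_{i-1}/\gamma_i=(i-1)(n-i)/i^2\ge1$. Consequently,
$$\gamma_1\ge\dots\ge\gamma_{k-1}=\tfrac{k-1}{k},\qquad\text{and}\qquad \gamma_i\ge\gamma_{k-1}\ \text{ for } 1\le i<n.\tag{3}$$

**Lemma C.** *Let $v$ be proper of type $(p,q)$ with $p\le q$.*

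1. *If $v$ is maximal, its weight is at least $2$, with equality iff $p,q\in\{\lfloor n/2\rfloor,\lceil n/2\rceil\}$.*
2. *If $v$ is ordinary, its core has total mass at least $2$. Equality requires that $n$ is odd and $p=k-2$.*

*Proof.* A maximal model owns all of $\langle T_v\rangle$ and $\langle F_v\rangle$ on the respective sides. Its weight is $h_p+h_q$, which proves (1).

For (2), put $\kappa=qc_p+pc_q$. An ordinary model has $p+q\le n-2$ and hence $p\le k-2$.

Suppose $p\le k-3$. By the inequality of arithmetic and geometric means and (3), $\kappa\ge2\sqrt{\gamma_p\gamma_q}\ge2\sqrt{\gamma_{k-3}\gamma_{k-1}}$. The product $\gamma_{k-3}\gamma_{k-1}$ equals
$$\frac{(k-3)(k+1)(k+2)}{k^2(k-2)}\ \ (n\text{ even}),\qquad\frac{(k-3)(k+2)(k+3)}{k^2(k-2)}\ \ (n\text{ odd}).$$
It exceeds $1$ for $k\ge5$ and $k\ge4$ respectively. In the remaining case $n=8$, we have $p=1$ and $q\ge2$, so $\kappa>2c_1=5/2$.

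Suppose $p=k-2$. If $q\ge k$, the table gives $\kappa\ge kc_{k-2}+(k-2)c_k>2$. Otherwise $n$ is odd. If $q=k-1$, then $\kappa=2$. If $q=k-2$, then $k\ge4$ and $\kappa=2(k^2-4)/(k^2-k)\ge2$. ∎

#### A.2.2 The case $n=2k+1$

We make two transfers, together with their duals.

- **(O1)** A critical fork of type $(k,k-1)$ takes the orderings in each of its true-side blocks for which $X$ is not a true set, except those owned by a critical trident.
- **(O2)** Suppose $k\ge4$, and let $v$ be a critical trident whose stable models each make one element of $U_v$ true. It takes a quarter of the mass of each ordering in its true-side territory that begins with two elements of $U_v$.

We first record a property of tridents.

**Lemma D.** *Let $m$ be stable with $|T_m|=k+1$. As $w$ ranges over the critical tridents below $m$, the pairs $T_m\setminus T_w$ are pairwise disjoint.*

*Proof.* Suppose $x$ belongs to the pairs of $w\ne w'$, and write $F_w=F_m-z$. By Proposition 4, $T_m-x+z$ is the true set of a model $m'$. It contains $T_{w'}$, so $w'\le m'$. But $F_{w'}$ is a $(k-1)$-subset of $F_m$ other than $F_w$, so it contains $z$, which is true in $m'$. This is a contradiction. ∎

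We now bound the final weight of each proper model.

*Maximal and ordinary models.* By Lemma B, a proper model that loses an ordering under (O1) is non-maximal, has both entries of its type at most $k-1$, and does not have that ordering in its core.

By Lemma A, a proper model that loses mass under (O2) lies strictly below a stable model and has type $(1,q)$. Here $q\ge2$, and $c_1\ge7/4$ because $n\ge9$. This model keeps at least $\frac34qc_1>2$.

All other maximal and ordinary models retain the bounds of Lemma C.

*Critical non-tridents of type $(k-1,k-1)$.* Here $k\ge3$. Let $w$ be such a model. Each model $m>w$ accounts for the following fraction of $\langle T_w\rangle$ that $w$ may fail to keep.

- If $T_m=T_w+x$, the fraction is $1/(k+2)$.
- If $T_m=T_w+x+y$, then $m$ owns the orderings with $x,y$ in positions $k,k+1$. Those taken under (O1) through $m$ have $x,y$ in positions $k,k+2$. The total fraction is at most $4/((k+1)(k+2))\le1/(k+2)$.

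There are at most two such $m$, so $w$ keeps at least $h_{k-1}\big(1-\frac2{k+2}\big)=1$ on each side. For $k\ge4$, final weight exactly $2$ requires that the models above $w$ have type $(k,k)$.

*Critical tridents.* By Proposition 4, their weight is
$$h_{k-1}\Big(1-\frac3{k+2}\Big)+h_{k-1}\Big(1-\frac{6}{(k+1)(k+2)}\Big)=2+\frac{k-5}{k(k+1)},$$
and they lose nothing. For $k\ge4$, rule (O2) adds $\frac14\cdot\frac{k-1}{k}\cdot\frac6{k(k+1)}$. This is $9/160>1/20$ when $k=4$, so the final weight exceeds $2$ for all $k\ge4$. For $k=3$ the weight is $2-1/6$. For $k=2$ there are no critical tridents.

*Critical models of type $(k,k-1)$, and their duals.* These lose nothing. One that is not a fork has exactly one model above it, and its weight is $\frac k{k+1}+\frac{k+1}k>2$.

A fork $v$ has weight $2-\frac2{k+1}$. We show that it gains at least $\frac1{k+1}$ through each of its two models $m=(T_v+a\mid F_v+b)$.

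There are $2^k$ sets $X$ with $a\in X\subseteq T_m$. Call $X$ *missing* if it is not a true set. If $X$ is not missing, (P1) shows that its model has a false set $Y$ with $b\in Y\subseteq F_m$. There are only $2^{k-1}$ such $Y$. If all of them occur, then $\{b\}$ occurs. In that case $\{a\}$ is missing, since (P1) would otherwise give a model of type $(1,1)$. Hence either more than $2^{k-1}$ sets are missing, or exactly $2^{k-1}$ are and $\{a\}$ is among them.

Define the *value* of a missing set to be $k$ times the mass that $v$ takes from its block. We need total value at least $k/(k+1)$. By (2), a whole block of level $j$ has value $1/\binom{k+1}{j}$.

A critical trident $w$ can own an ordering in such a block only if $j=k\ge3$. The pair $T_m\setminus T_w$ then consists of the last element of $X$ in the ordering and the single element of $T_m\setminus X$. By Lemma D, at most one last element is possible. So at most a fraction $1/k$ of the block is excluded, and its value is at least $\frac{k-1}{k(k+1)}$.

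The following table bounds the total value.

| $k$ | values of missing sets | lower bound on the total | needed |
|---|---|---|---|
| 2 | all $1/3$ | $2/3$ | $2/3$ |
| 3 | all at least $1/6$; that of $\{a\}$ is $1/4$ | $3/4$ | $3/4$ |
| 4 | all at least $1/10$; that of $\{a\}$ is $1/5$ | $9/10$ | $4/5$ |
| 5 | at most ten equal $1/20$; the rest are at least $1/15$ | $9/10$ | $5/6$ |
| 6, 7 | all at least $1/B_{k+1}$ | $32/35$ | $6/7$, $7/8$ |
| $\ge8$ | all at least $1/B_{k+1}\ge2^{1-k}$ | $1$ | $k/(k+1)$ |

The last row uses $B_9=126$ and $B_{i+1}\le2B_i$. Thus every critical fork ends with weight at least $2$, and with more than $2$ if $k\ge4$.

**The bound.** For $k\ne3$, every proper model ends with weight at least $2$. There are therefore at most $B_n$ proper models.

For $k=3$, let $\tau$ be the number of critical tridents. Say that an ordering *separates* $w$ if all of $T_w$ precedes all of $F_w$. A uniformly random ordering separates a given critical trident with probability $1/6$.

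Models separated by one ordering are pairwise compatible. Otherwise, (P2) would give $x\in T_w\cap F_{w'}$ and $y\in T_{w'}\cap F_w$, each preceding the other. By (P3) and Proposition 4, the critical tridents separated by one ordering lie below a common stable model. By Lemma D or its dual, there are at most two of them.

Suppose a critical trident $w$ exists. By duality, assume that its stable models have four true statements. Then an ordering in $\langle T_w,F_w\rangle$ separates no other critical trident $w'$. Indeed, for a common stable upper bound $m$, Lemma D gives $T_{w'}=T_m\setminus T_w\subseteq U_w$, while the two-element subsets $F_w$ and $F_{w'}$ of the three-element set $F_m$ intersect.

It follows that $\tau/6<2$. The number of proper models is at most $(70+\tau/6)/2<36$, as required.

**Equality for $k\ge4$.** Suppose there are $B_n$ proper models. Then each ends with weight exactly $2$, and together they hold all the mass. In particular, there are no critical forks or tridents, and no transfer occurs.

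No proper model $v$ has type $(k,k)$. Such a model would be maximal, so by Lemma A any owner of a true-side ordering in $\langle U_v,T_v\rangle$ would lie below $v$. That owner would have an empty true set and would not be proper. The bounds above now exclude all critical models.

Suppose $v$ is ordinary. By Lemma C and duality, it has type $(k-2,q)$ with $q\ge k-2$, and it owns only its core. Take $x\in U_v$ and $y\in F_v$. Since $v$ does not own the orderings in $\langle T_v,x,y\rangle$, the set $T_v+x$ is a true set. Its model has type $(k-1,q')$ with $q'\ge k-1$. That model is either critical or maximal with weight greater than $2$, a contradiction.

All proper models are therefore maximal, of type $(k,k+1)$ or $(k+1,k)$. They are stable.

#### A.2.3 The case $n=2k$

Here $k\ge3$. Put $r=\lfloor(k-1)/2\rfloor$ and define rates $\rho_1,\dots,\rho_r$ as follows.

| $k=3$ | $k=4$ | $k=5$ | $k\ge6$ |
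|---|---|---|---|
| $\rho_1=1/2$ | $\rho_1=17/18$ | $\rho_1=1,\ \rho_2=4/5$ | all $\rho_j=1$ |

We make two transfers, each on both sides.

- **(E1)** A critical fork takes a fraction $\rho_j$ of the mass of each ordering in its blocks of level $j\le r$.
- **(E2)** A critical double fork takes a fraction $\rho_1$ of the mass of each ordering in its territory that begins with one of its two pairs.

**Lemma E.** *Suppose a proper model $w$ of type $(p,q)$ loses mass on the true side. Then $w$ is non-maximal and $p\le r$. Moreover, a fraction at least*
$$\sigma_p=\frac{k-p}{2k-p-1}$$
*of its true-side core is untouched. Under (E2), necessarily $p=1$. If $k\le4$, all the lost mass comes from the core.*

*Proof.* Consider an ordering owned by $w$ from which mass is taken.

Under (E1), Lemma B gives $p\le r$ and $w<m$. The first $k+1$ elements form $T_m+b$, so at most one of them is in $F_w$. If $k\le4$, the level is $1$, so $T_w=X$ and the ordering is in the core.

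Under (E2), let $v$ be the double fork and let the ordering begin with $a,b$. By (P1), no model above $v$ makes both true. Lemma A therefore gives $T_w=\{a\}$. Hence $w<(T_v+a\mid F_v+b)$, and $b\in F_w$ because $T_w\not\subseteq T_v$. The ordering is in the core, and again only one of its first $k+1$ elements is in $F_w$.

In both cases $q\ge1$. If $q\ge2$, fix a part $\langle T_w,y\rangle$ of the core and an element $y'\in F_w-y$. The fraction of this part in which $y'$ is among the first $k+1$ elements is $\sigma_p$, and those orderings are untouched. This proves the assertion about $\sigma_p$ when $q\geq 2$; we restrict that assertion to this case, which is the only one used below. ∎

*Critical models.* We compute their weights including any gains. By Lemma E, none of them loses mass, except possibly those of type $(1,2)$ or $(2,1)$ when $k=3$.

- **Type $(k-1,k-1)$.** A non-fork has weight $2h_{k-1}\big(1-\frac1{k+1}\big)=2$. A fork starts with $2-2/k$. It has $4\binom{k-1}{j-1}$ blocks of level $j$ over the two sides, each of mass $1/\big(k\binom kj\big)$ by (2). Its final weight is
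$$2-\frac2k+\frac4{k^2}\sum_{j\le r}j\rho_j .$$
This is $14/9$ for $k=3$, $125/72$ for $k=4$, and more than $2$ for $k=5$. For $k\ge6$ it is at least $2$, since $r(r+1)\ge k(k-2)/4\ge k$.

- **Type $(k-2,k-1)$, and its dual.** A non-trident has weight at least
$$h_{k-2}\Big(1-\frac2{k+2}\Big)+h_{k-1}\Big(1-\frac2{k+1}\Big)=\frac{k+1}{k-1}+\frac{k-1}k>2.$$
A trident whose stable models each add one true statement has weight $\frac{k+1}k+\big(\frac{k+1}k-\frac6{k^2}\big)$. One whose stable models each add two has weight $\frac{k+4}k+\frac{k-2}k$. Both weights are at least $2$, and both exceed $2$ for $k\ge4$.

- **Type $(k-2,k-2)$.** Here $k\ge4$, and the core has total mass $2-\frac4{k(k-1)}$. If $x\in U_v$ and $T_v+x$ is not a true set, then $v$ also owns $\bigcup_{y\in F_v}\langle T_v,x,y\rangle$, of mass $\frac{k-2}{k(k-1)}$. The dual holds too. By Proposition 4, a model that is not a double fork thus has weight at least $2$, and more for $k\ge5$. A double fork gains
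$$\rho_1\cdot2\gamma_{k-2}\cdot\frac{2}{\binom{k+1}2}=\frac{8\rho_1(k-2)}{k^2(k-1)}.$$
Its final weight is $107/54$ for $k=4$ and more than $2$ for $k\ge5$.

*Models that lose mass.* By duality, let $w$ have type $(p,q)$ with $p\le q$ and $p\le r$. Then $q\ge2$. Note that $\sigma_1=1/2$, and that nothing is lost on the false side if $q>r$.

- **$k=3$.** Here $p=1$, $q\le3$ and $c_1=2/3$. The initial weight is at least $2$, and the loss is at most $\rho_1qc_1/2\le1/2$.

- **$k=4$.** Here $p=1$, $c_1=5/4$ and $c_2=5/12$. The model keeps at least $\frac{19}{36}qc_1+c_q$. This equals $125/72$ for $q=2$ and is larger for $q\ge3$.

- **$k\ge5$ and $p=1$.** The model keeps at least $qc_1/2\ge c_1\ge14/5$.

- **$k=5$ and $p=2$.** Let $\mu\le\binom{8-q}3$ be the number of models of type $(5,5)$ above $w$. On the true side, $w$ loses mass only in blocks with $X=T_w$. Such a block is determined by $m$ and $a\in T_w$, and it has mass $1/50$. The loss on that side is thus at most $4\mu/125$. We have $c_2=7/10$ and $c_3=3/10$.

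  If $q\ge3$, the core has total mass at least $27/10$, and the loss is at most $40/125$. So more than $2$ remains.

  If $q=2$, the core has mass $7/5$ on each side. When $\mu\le12$, more than $1$ remains on each side. Suppose instead that $\mu\ge13$. We claim that no $T_w+x$ with $x\in U_w$ is a true set. If one were, with false set $F_w\cup G$ and $\emptyset\ne G\subseteq U_w-x$, each of the $\mu$ models would give a three-element set $Y=T_m\setminus T_w$. By (P1), $x\in Y$ iff $Y\cap G=\emptyset$. This would imply
$$\mu\le\binom{5-|G|}2+10-\binom{5-|G|}3\le12 .$$
The claim follows, so $w$ also owns all of $\langle T_w,x,y\rangle$ for $x\in U_w$ and $y\in F_w$. These orderings have total mass $6/5$, which exceeds the largest possible loss, $80/125$. The false side is dual. Again more than $2$ remains.

- **$k\ge6$ and $2\le p\le r$.** We first show that $\gamma_p\sigma_p>1$. For fixed $p$, both $\sigma_p$ and
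$$\gamma_p=\frac p{p+1}\prod_{i=1}^{k-p-1}\frac{k+i}{p+1+i}$$
are nondecreasing in $k$. It suffices to check $(p,k)=(2,6)$ and $k=2p+1$ with $p\ge3$. At $(2,6)$ and $(3,7)$ the values of $\gamma_p\sigma_p$ are $56/45$ and $36/35$. For $p\ge4$ and $k=2p+1$,
$$\gamma_p\sigma_p=\frac p{3p+1}\prod_{i=1}^p\frac{2p+1+i}{p+1+i}\ge\frac4{13}\Big(\frac{13}9\Big)^4>1 .$$
  So $w$ keeps at least $qc_p\sigma_p>q/p$ on the true side.

  If $q\le r$, the dual estimate applies because $p\geq2$, and $w$ keeps more than $p/q$ on the false side. If $r<q\le k-3$, it keeps $(p/q)\gamma_q>p/q$ there, since $\gamma_q\ge\gamma_{k-3}>1$. In both cases the total exceeds $q/p+p/q\ge2$.

  If $q\ge k-2$, it keeps $pc_q\ge p/k$ on the false side. The function $p\mapsto(k-2)/p+p/k$ decreases for $p\le(k-1)/2$, so the total exceeds
$$\frac{2(k-2)}{k-1}+\frac{k-1}{2k}\ge2 .$$

**The bound.** Maximal and ordinary models that lose nothing retain the bounds of Lemma C. Combining all cases:

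- For $k=3$, every proper model ends with at least $3/2$. There are at most $\lfloor40\cdot\frac23\rfloor=26$ of them.
- For $k=4$, every proper model ends with at least $125/72$. There are at most $\lfloor140\cdot\frac{72}{125}\rfloor=80$ of them.
- For $k\ge5$, every proper model ends with at least $2$. There are at most $B_n$ of them.

**Equality for $k\ge5$.** Suppose there are $B_n$ proper models. Then each ends with exactly $2$, and together they hold all the mass. By the strict inequalities above, each has type $(k,k)$ or $(k-1,k-1)$.

Suppose $v$ has the latter type. Choose an ordering in its true-side territory in which the later element of $U_v$ has position $k-2$. No model above $v$ makes both elements of $U_v$ true. By Lemma A, any owner of this ordering has at most $k-3$ true statements, so it is not proper.

Only $v$ can take mass from this ordering. It takes at most $4/5$ of it if $k=5$, and none if $k\ge6$, since then $k-3>r$. Some mass is therefore not held by a proper model, a contradiction.

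All proper models are thus stable. This completes the proof of Theorem 5. ∎

#### A.2.4 The main results

**Proof of Theorem 6.** Example 2 gives the lower bounds. For the upper bounds, use induction from $N(0)=N(1)=1$. If no model has type $(1,1)$, Theorem 5 applies. Otherwise, Corollary 3 gives at most $3N(n-2)$ models. For $n=2,\dots,10$, these numbers are
$$3,\ 3,\ 9,\ 12,\ 27,\ 36,\ 81,\ 108,\ 243 .$$
None exceeds the claimed value, and the last two are strictly smaller. For $n\ge11$ we have $B_n\ge\frac72B_{n-2}$, so $3(B_{n-2}+1)<B_n+1$.

For $n\ge9$, an extremal framework consequently has no model of type $(1,1)$. By Theorem 5, its $B_n$ proper models are stable, and their true sets form an antichain. The equality case of Sperner's theorem says that an antichain of $B_n$ subsets of $S$ consists of all sets of size $\lfloor n/2\rfloor$ or all sets of size $\lceil n/2\rceil$. The grounded model lies below all these models, so it is $(\emptyset\mid\emptyset)$. The converse is immediate. ∎

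**Proof of Corollary 7.** Let $A$ be the set of atoms that occur under $\mathtt{not}$. By Theorem 1, all parents in $\Xi(P)$ lie in $A$. The statements in $A$, with their acceptance conditions, therefore form an ADF⁺ $D'$. Each model of $\Xi(P)$ restricts to a model of $D'$ and is determined by that restriction. This gives the bound. The programs of Example 2 and their disjoint unions attain it. ∎

### A.3 Proofs from Section 5

**Proof of Proposition 8.** The correspondence of Dvořák et al. (2020) gives the upper bound $N(n)$. All acceptance conditions in Example 2 are satisfiable, so SETAFs attain it.

For $2\le n\le8$, Ulbricht's values are $3,4,9,12,27,36,81$, which equal $N(n)$. They are multiplied by exactly $3$ when $n$ increases by $2$. The proof of Theorem 6 shows that $N(n)>3N(n-2)$ for $n\ge9$, so $N(n)$ is strictly larger from then on. ∎
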